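# Planning with Guarded Two-Variable Ontologies: Name-Independent Minimal Change Forces Linear Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

Under coherence update semantics, an action retains a maximal set of the previously entailed facts. For *DL-Lite* this set is unique, but for more expressive ontologies a semantics has to choose one. We study what follows from the mere existence of a choice that does not depend on the names of objects. We consider guarded two-variable ontologies with nominals, which include $\mathcal{ALCHOI}$ and need not be Horn, but have no functional or transitive roles. If such an ontology admits a name-independent choice for all updates, even an uncomputable one, then consistency and all instance queries can be rewritten into linear Datalog with inequalities. Their data complexity is thus in NL, and this bound is tight. Moreover, one fixed algorithm then makes such a choice, and planning with it has a polynomial compilation into PDDL with derived predicates, provided that conditions access the ontology through instance queries.

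## 1 Introduction

A planning task asks for a sequence of actions that leads from an initial state to a goal. In *explicit-input knowledge and action bases (eKABs)*, states are ABoxes and action conditions are evaluated with the help of an ontology (Calvanese et al. 2016). Borgwardt, Nhu, and Röger (2025) made the effects aware of the ontology as well. Their *ceKABs* use the *coherence update semantics* of De Giacomo et al. (2021): an action performs its insertions and deletions and retains as many previously entailed facts as possible. For *DL-Lite*, there is only one way to do this, and the resulting tasks can be compiled into PDDL.

They conjectured that the approach extends to other logics whenever a suitable update semantics can be written in stratified Datalog$^\neg$. They left open whether such a semantics exists in the presence of conjunction, where several outcomes may be equally good.

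**Example 1.** Consider the rule $\mathsf{on\_block}(x,y)\leftarrow\mathsf{on}(x,y)\land\mathsf{Block}(y)$ and the state $\{\mathsf{on}(b_1,b_2),\mathsf{Block}(b_2)\}$. To delete $\mathsf{on\_block}(b_1,b_2)$, we must give up one of the two facts. A preference between the predicates settles which one.

One could settle every such choice by sorting the objects alphabetically, but then renaming a block could make a solvable task unsolvable. We therefore require the choice to be *name-independent*. This holds for every semantics defined by a Datalog$^\neg$ program over the state and the update that uses only the constants of the ontology. However, it cannot always be achieved.

**Example 2.** Consider $\mathsf{Heavy}\sqcap\exists\mathsf{next\_to}.\mathsf{Heavy}\sqsubseteq\bot$ and the state $\{\mathsf{Heavy}(b_1),\mathsf{Heavy}(b_2)\}$. After inserting $\mathsf{next\_to}(b_1,b_2)$ and $\mathsf{next\_to}(b_2,b_1)$, exactly one block must remain heavy, but the blocks differ only in their names.

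The same happens if $\mathsf{on}$ is required to be acyclic, another extension proposed for ceKABs. If we insert $\mathsf{on}(b_2,b_3)$ and $\mathsf{on}(b_4,b_1)$ into $\{\mathsf{on}(b_1,b_2),\mathsf{on}(b_3,b_4)\}$, then exactly one of two interchangeable facts must be removed.

In this paper, we show that the absence of such ties has strong computational consequences. We consider guarded two-variable ontologies with nominals and without functionality or transitivity, for which instance checking is in general coNP-hard in data complexity. Suppose that such an ontology has *some* name-independent minimal-change semantics. We prove the following.

- Consistency and all instance queries are rewritable into *linear* Datalog with inequalities (Theorem 1). This needs no complexity-theoretic assumption, and the semantics need not be computable.
- One fixed algorithm, polynomial in the size of the data, is also such a semantics (Theorem 2).
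- If conditions use only instance queries, then planning under this semantics has a polynomial compilation into PDDL (Theorem 3).

Thus, for these ontologies, both rewritability and a Datalog$^\neg$ implementation of updates follow from the existence of a semantics. The implementation uses an auxiliary order on the objects, which does not affect its output. On the negative side, unless NL = PTime, a single PTime-hard instance query rules out *every* name-independent minimal-change semantics. Such queries already occur in $\mathcal{EL}$.

### 1.1 Closely Related Work

Borgwardt, Nhu, and Röger (2026) extend ceKABs to Horn *DL-Lite* by ranking conjuncts. Their updates are maximal subject to these rankings. Lenzerini and Savo (2011) intersect all minimal-change outcomes, which gives up maximality, and Furbach and Schon (2014) compute minimal changes of $\mathcal{SHI}$ ABoxes. The eKAB compilation of Borgwardt et al. (2022) assumes Datalog$^\neg$-rewritability. Ontologies with NL data complexity have been studied for the purpose of query answering (Lutz and Sabellek 2022; Arpasi, Bednarczyk, and Ortiz 2026), whereas here this bound arises as a necessary condition for updates.

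We use the connection between ontologies and constraint satisfaction problems (CSPs) due to Bienvenu et al. (2014). Butti and Dalmau (2021) characterize the CSPs solvable in anonymous networks by symmetric polymorphisms. These include PTime-complete problems, so anonymity alone does not give our bound. The construction in Section 4 is related to their work and to that of Barto, Butti, and Dalmau (2024). Our main step derives a *near-unanimity* polymorphism from an update semantics. Dalmau, Krokhin, and Manokaran (2018) obtain such polymorphisms from a different hypothesis, constant-factor approximability, assuming P ≠ NP.

## 2 Preliminaries

We recall the required notions for ontologies, updates, planning, and CSPs.

### 2.1 Guarded Ontologies

We fix a finite signature of concept names $A$ and role names $P$, which we count in the size of the TBox. *Guarded formulas* use only the variables $x,y$. They are built from atoms $A(v)$, $P(v,w)$, and $v=o$, where $v,w\in\{x,y\}$ and $o$ is an individual, by Boolean connectives and two kinds of quantification:

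- $\exists v.\,\psi$, where $\psi$ has no free variable other than $v$;
- $\exists v.\,(\gamma\land\psi)$, where $\gamma$ is of the form $P(x,y)$ or $P(y,x)$.

A *guarded TBox* $\mathcal T$ is a finite set of such sentences, and the individuals in it are its *nominals*. This covers $\mathcal{ALCHOI}$, role disjointness, and the rule of Example 1. There is no equality between variables, and hence no functionality. All TBoxes below are guarded.

An *ABox* $\mathcal A$ is a set of assertions $A(a)$ and $P(a,b)$ over a finite set $\mathcal O$ of *objects* that includes the nominals. Objects denote themselves, and domains are infinite. We freely rename the non-nominal elements of a model.

A *test* $\beta$ is an assertion or $\bot$. We write $\mathcal A\models\beta$ if $\langle\mathcal T,\mathcal A\rangle$ entails $\beta$. In particular, $\mathcal A\not\models\beta$ implies that $\mathcal A$ is consistent. The *closure* $cl(\mathcal A)$ consists of all entailed assertions over $\mathcal O$.

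**Queries and Datalog.** A Datalog program is *linear* if each rule body contains at most one derived atom. We allow constants and inequalities, but no negated atoms, and variables range over $\mathcal O$. A fixed linear program can be evaluated in NL. We call $\mathcal T$ *linearly rewritable* if there is a linear program with derived predicates $P_\bot$ and $P_p$, for each concept or role name $p$, that on every ABox $\mathcal A$ derives $P_\bot$ iff $\mathcal A\models\bot$, and $P_p(\vec c)$ iff $\mathcal A\models p(\vec c)$.

### 2.2 Coherence Updates and ceKABs

An *update* $\mathcal U$ consists of a set $\mathcal U^+$ of assertions to be inserted and a set $\mathcal U^-$ of assertions to be deleted. A set $Y$ of assertions is *admissible* if $Y\cup\mathcal U^+$ entails no test in $\mathcal U^-\cup\{\bot\}$. The update is *compatible* if $\emptyset$ is admissible.

An *update problem* $(\mathcal O,\mathcal A,\mathcal U)$ consists of a consistent ABox and a compatible update over $\mathcal O$. A *result* is an inclusion-maximal admissible subset $Y\subseteq cl(\mathcal A)$, and it leads to the state $Y\cup\mathcal U^+$. This is the definition of De Giacomo et al. (2021), except that results need not be unique.

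A *ceKAB task* consists of a TBox, actions, finitely many objects, an initial state, and a goal (Borgwardt, Nhu, and Röger 2025). Conditions are first-order formulas over the facts of the state and over bracketed queries $[q]$, which are evaluated by entailment. The task is *atomic* if each such $q$ is a single atom. The triggered effects of a ground action form an update, and the action is applicable if its precondition holds and this update is compatible. Predicates that are neither unary nor binary are treated as in PDDL.

A *compilation scheme* translates tasks into PDDL and preserves plan existence. The new domain description and any additional objects depend only on the original domain description. The initial state and the goal are translated in polynomial time, given $\mathcal O$. The scheme is *polynomial* if the domain description and the additional objects have polynomial size.

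### 2.3 Constraint Satisfaction

We consider finite structures with relations of arity at most two, and write $\mathbf J\to\mathbf B$ if there is a homomorphism. A *core* is a structure all of whose endomorphisms are automorphisms. Every structure maps homomorphically to an induced substructure that is a core, called its core.

A homomorphism $g\colon\mathbf B^n\to\mathbf B$ with $n\ge3$ is a *near-unanimity polymorphism* if $g(u)=b$ whenever at least $n-1$ entries of $u$ equal $b$.

A *3-strategy* from $\mathbf J$ to $\mathbf B$ is a non-empty family of partial homomorphisms, each defined on at most three elements. It must be closed under restriction, and each member defined on at most two elements must extend within the family to any further element. The existence of a 3-strategy can be decided in time polynomial in $\mathbf J$ and $\mathbf B$.

**Proposition 1** (Barto, Kozik, and Willard 2012; Dalmau 2005). *If $\mathbf B$ has a near-unanimity polymorphism, then some linear Datalog program accepts exactly the structures $\mathbf J$ with $\mathbf J\not\to\mathbf B$.*

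**Proposition 2** (Barto 2016). *If $\mathbf B$ has bounded width, in particular if it has a near-unanimity polymorphism, then $\mathbf J\to\mathbf B$ iff there is a 3-strategy from $\mathbf J$ to $\mathbf B$.*

Nullary relations do not affect these results, since they can be checked separately.

## 3 Name-Independent Update Semantics

We now define the property that we study. A *renaming* is a bijection between object sets that fixes the nominals.

**Definition 1.** A *minimal-change semantics* for $\mathcal T$ is a function $\sigma$ that assigns to every update problem one of its results. It is *name-independent* if, for every renaming $\rho$,
$$\sigma(\rho\mathcal O,\rho\mathcal A,\rho\,\mathcal U)=\rho\,\sigma(\mathcal O,\mathcal A,\mathcal U).$$
The TBox $\mathcal T$ is *updatable* if it has a name-independent minimal-change semantics.

It would make no difference to require this only up to equivalence of the successor states, because every result satisfies $Y=cl(\mathcal A)\cap cl(Y\cup\mathcal U^+)$. We use Definition 1 in the following form: a renaming that leaves an update problem unchanged also leaves the chosen result unchanged.

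### 3.1 From Ontologies to Templates

We first express non-entailment as a union of CSPs, adapting the type construction of Bienvenu et al. (2014).

The *type* of an element of a model records the truth values at this element of all one-variable atoms and all subformulas of $\mathcal T$ with at most one free variable. Let $Z$ be a finite set of objects that includes the nominals. The *scene* of a model on $Z$ records the truth values of the closed subformulas of $\mathcal T$, the types of the elements of $Z$, and the true assertions over $Z$.

**Lemma 1.** *The following constructions yield models of $\mathcal T$.*

- *Copying. Extend a model of $\mathcal T$ by new elements. For each new element $a$, choose an old non-nominal element $d_a$. Let $a$ satisfy the same atoms as $d_a$, and $(a,c)$ the same atoms as $(d_a,c)$ for every old $c$. Each pair $(a,b)$ of distinct new elements is either not connected by any role, or satisfies the same atoms as some old pair $(d,e)$ with the types of $d_a,d_b$. Here $d=e$ is allowed.*
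- *Gluing. Take the union of models of $\mathcal T$ that have the same scene on $Z$ and whose domains pairwise intersect in $Z$.*

*Proof.* We show by induction on subformulas that old elements keep their types and that a copy $a$ has the type of $d_a$. Atoms, connectives, and closed quantified formulas are immediate. Consider $\varphi(x)=\exists y.(\gamma\land\psi)$, the case with $x,y$ exchanged being symmetric. The formula $\psi$ is a Boolean combination of atoms and smaller subformulas with at most one free variable.

For copying, every old witness for $\varphi$ remains a witness, also for copies. Conversely, a witnessing pair in the extension is connected by a role. It therefore agrees on all atoms and smaller subformulas with an old pair of the intended types. Hence $\varphi$ belongs to the intended type of its first element.

For gluing, every pair connected by a role lies within one of the models. Thus $\varphi$ holds at an element iff it holds there in one of the models containing that element, and on $Z$ all models agree. ∎

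A map between object sets is *proper* if it fixes the nominals and sends non-nominals to non-nominals.

**Lemma 2.**

1. *If $\pi$ is proper, $\pi(\mathcal A)\subseteq cl(\mathcal A')$, and $\mathcal A\models\beta$, then $\mathcal A'\models\pi(\beta)$.*
2. *If $\mathcal A$ is consistent and entails $P(a,b)$ for distinct non-nominals $a,b$, then some assertion in $\mathcal A$ contains both $a$ and $b$.*

*Proof.* For (1), suppose that a model of $\mathcal A'$ falsifies $\pi(\beta)$. Add each non-nominal object $a$ of $\mathcal A$ as a copy of $\pi(a)$, and let $(a,b)$ copy $(\pi(a),\pi(b))$. An assertion then holds iff its image under $\pi$ held before, so $\mathcal A\not\models\beta$. For (2), if no assertion contains both objects, apply the same construction to a model of $\mathcal A$ and the identity map, but leave $a$ and $b$ unconnected. ∎

Fix a test $\beta$, and let $Z$ consist of the nominals and the objects in $\beta$. A *link* $E$ is a non-empty set of atoms $P(x,y)$ and $P(y,x)$. The link $E^-$ is obtained by exchanging $x$ and $y$. We use structures with

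- a nullary relation for each assertion over $Z$,
- a unary relation $R_\alpha$ for each concept or role atom $\alpha$ over $Z\cup\{x\}$ that contains $x$, and
- a binary relation $R_E$ for each link $E$.

An ABox $\mathcal A$ over $\mathcal O\supseteq Z$ gives a structure $\mathrm{str}(\mathcal A)$ with domain $\mathcal O\setminus Z$. Its nullary facts are the assertions of $\mathcal A$ over $Z$. We have $a\in R_\alpha$ iff $\alpha(a)\in\mathcal A$, and $(a,b)\in R_E$ iff $a\ne b$ and $E(a,b)\subseteq\mathcal A$.

The *profile* of a model element outside $Z$ consists of its type and the atoms over $Z\cup\{x\}$ that it satisfies.

**Definition 2.** Let $z$ be the scene on $Z$ of a model of $\mathcal T$ that falsifies $\beta$. The elements of the *template* $\mathbf T_z$ are all profiles that occur in models with scene $z$. Its nullary facts are the assertions true in $z$, and $R_\alpha$ contains the profiles that include $\alpha$. The relation $R_E$ contains the profile pairs of all $d,e\notin Z$, possibly equal, that satisfy $E(d,e)$ in some model with scene $z$.

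**Lemma 3.** *$\mathcal A\not\models\beta$ iff $\mathrm{str}(\mathcal A)\to\mathbf T_z$ for some $z$. The templates for $\beta$ can be computed in time $2^{\mathrm{poly}(|\mathcal T|)}$.*

*Proof.* Given a model of $\mathcal A$ that falsifies $\beta$, map each object outside $Z$ to its profile.

Conversely, let $h\colon\mathrm{str}(\mathcal A)\to\mathbf T_z$. Glue together models with scene $z$ that witness all elements and pairs of $\mathbf T_z$. Add each $a\in\mathcal O\setminus Z$ as a copy of an element with profile $h(a)$. If the assertions between two such objects $a,b$ form the link $E$, let $(a,b)$ copy a witness for $(h(a),h(b))\in R_E$. By Lemma 1, we obtain a model of $\mathcal T$. It satisfies $\mathcal A$ and falsifies $\beta$.

There are exponentially many scenes, profiles, and links. Whether an element or pair belongs to $\mathbf T_z$ amounts to the satisfiability of a guarded two-variable sentence of polynomial size with constants and equality. This is decidable in exponential time (Grädel 1999; ten Cate and Franceschet 2005). Any model of this sentence has an element outside $Z$, and so can be made infinite by copying. ∎

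We also need a translation from structures to ABoxes. Here we must avoid putting several links on one pair of objects, since they might interact, for example through role disjointness. We use a simple form of the randomized blow-up of Feder and Vardi (1998).

Let $t$ bound the number of elements in a template, and let $[N]=\{1,\dots,N\}$. We choose $N$ and links $\chi(i,j)$ for all distinct $i,j\in[N]$, with $\chi(j,i)=\chi(i,j)^-$, such that:

> (∗) For all $S,S'\subseteq[N]$ of size at least $N/t$ and every link $E$, there are distinct $i\in S$ and $j\in S'$ with $\chi(i,j)=E$.

To see that this is possible, choose each $\chi(i,j)$ with $i<j$ uniformly and independently among the $\ell$ links. The sets $S,S'$ have disjoint subsets of size $s=\lfloor N/(2t)\rfloor$. Hence (∗) fails with probability at most $\ell\,4^N(1-1/\ell)^{s^2}$, which is less than $1$ for large $N$. If there are no role names, we take $N=1$.

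A structure is *mirrored* if $R_{E^-}$ is always the converse of $R_E$. Templates are mirrored, and so are their induced substructures and the powers of these. For a mirrored structure $\mathbf J$ with domain $J$, the ABox $\mathrm{abox}(\mathbf J)$ has the objects $Z\cup(J\times[N])$ and contains

- the nullary facts of $\mathbf J$,
- $\alpha((u,i))$ for all $u\in R_\alpha$ and $i\in[N]$, and
- $E((u,i),(v,j))$ whenever $i\neq j$, $E=\chi(i,j)$, and $(u,v)\in R_E$.

**Lemma 4.**

1. *If $\mathbf B$ is an induced substructure of a template, then $\mathrm{abox}(\mathbf B)\not\models\beta$.*
2. *If $\mathbf J$ is mirrored and $\mathrm{abox}(\mathbf J)\not\models\beta$, then $\mathbf J$ maps homomorphically to a template.*

*Proof.* For (1), consider the map $(b,i)\mapsto b$. If $E((b,i),(c,j))\subseteq\mathrm{abox}(\mathbf B)$ for distinct objects, then $i\ne j$, $E\subseteq\chi(i,j)$, and $(b,c)\in R_{\chi(i,j)}\subseteq R_E$. Nullary and unary facts are clearly preserved, so Lemma 3 applies.

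For (2), Lemma 3 gives $h\colon\mathrm{str}(\mathrm{abox}(\mathbf J))\to\mathbf T_z$. Let $g(u)$ be a most frequent value among $h(u,1),\dots,h(u,N)$. Then $g$ preserves nullary and unary facts. Let $(u,v)\in R_E$. By (∗), there are $i\ne j$ with $h(u,i)=g(u)$, $h(v,j)=g(v)$, and $\chi(i,j)=E$. The ABox contains $E((u,i),(v,j))$, and thus $(g(u),g(v))\in R_E$. ∎

A template $\mathbf T_z$ is *maximal* if $\mathbf T_z\to\mathbf T_{z'}$ implies $\mathbf T_{z'}\to\mathbf T_z$. Let $\mathcal C_\beta$ be the finite set of cores of maximal templates. Every template maps to a member of $\mathcal C_\beta$, so
$$\mathcal A\not\models\beta\quad\text{iff}\quad\mathrm{str}(\mathcal A)\to\mathbf B\text{ for some }\mathbf B\in\mathcal C_\beta.\tag{1}$$

### 3.2 From Updates to Linear Datalog

The next lemma is the main step. We try to add assertions that force each tuple $(b,\dots,c,\dots,b)$ of $\mathbf B^n$ to behave like $(b,\dots,b)$. After passing from $n$ to $n+1$, all these assertions can be added for the new position. By minimal change, the semantics must then retain a new assertion for some position, and by name-independence it must do so for all positions.

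**Lemma 5.** *If $\mathcal T$ is updatable, then every $\mathbf B\in\mathcal C_\beta$ has a near-unanimity polymorphism.*

*Proof.* Let $\mathcal B=\mathrm{abox}(\mathbf B)$, and let $\mathcal H_n=\mathrm{abox}(\mathbf B^n)$ for $n\ge3$. We identify each element of $\mathbf B$ with its constant tuple, so that $\mathcal B\subseteq\mathcal H_n$. We call the objects of $\mathcal B$, including those in $Z$, *central*.

For $b\ne c$, $i\in[N]$, and $k\in[n]$, let $(b,c,i)_k$ be the object $(u,i)$ where $u$ has $c$ in position $k$ and $b$ everywhere else. For fixed $k$, these objects form the set $S_k$. The sets $S_k$ are pairwise disjoint since $n\geq 3$. Let $\kappa$ be the proper map that sends each $(b,c,i)_k$ to $(b,i)$ and fixes all other objects.

Let $W_k$ be the set of all assertions $\alpha$ that

- contain an object of $S_k$,
- contain only central objects and objects of $S_k$, and
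- satisfy $\mathcal B\models\kappa(\alpha)$.

Dropping the subscript $k$ identifies $W_k$ with a finite set $W$ that depends neither on $k$ nor on $n$. For $Q\subseteq W$, we write $Q_k$ for the corresponding subset of $W_k$. We say that $Q$ is *$n$-safe* if
$$\mathcal H_n\cup Q_1\cup\dots\cup Q_n\not\models\beta.$$
Projection to the first position maps $\mathcal H_3$ into $\mathcal B$ and fixes $Z$. By Lemmas 2(1) and 4(1), the empty set is therefore $3$-safe.

**Claim.** *If $Q\subsetneq W$ is $n$-safe, then some strict superset of $Q$ is $(n+1)$-safe.*

Over the objects of $\mathcal H_{n+1}$, define
$$\mathcal G=\mathcal H_{n+1}\cup Q_1\cup\dots\cup Q_{n+1},\qquad\mathcal X=W_1\cup\dots\cup W_{n+1}.$$
Let $\pi$ be the proper map that drops the last position of each tuple and fixes $Z$. It maps $\mathcal H_{n+1}$ into $\mathcal H_n$, and $Q_k$ onto $Q_k$ for $k\le n$. On $S_{n+1}$ it agrees with $\kappa$, so every assertion in $\pi(W_{n+1})$ is entailed by $\mathcal B\subseteq\mathcal H_n$. Since $Q$ is $n$-safe, Lemma 2(1) yields
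$$\mathcal G\cup W_{n+1}\not\models\beta.\tag{2}$$

Next, $\kappa(\mathcal X)\subseteq cl(\mathcal B)$. By Lemma 2(1), $\mathcal X$ is consistent, and $\mathcal B\models\kappa(\alpha)$ for every $\alpha\in cl(\mathcal X)$. If such an $\alpha$ contains no object of any $S_k$, then $\alpha=\kappa(\alpha)$ is entailed by $\mathcal B\subseteq\mathcal G$. If it contains an object of $S_k$, then by Lemma 2(2) all its objects are central or in $S_k$, and so $\alpha\in W_k$. Hence
$$cl(\mathcal X)\subseteq cl(\mathcal G)\cup\mathcal X.\tag{3}$$

Consider the update of $\mathcal X$ that inserts $\mathcal G$ and deletes $\beta$, or deletes nothing if $\beta=\bot$. It is compatible by (2). Let $Y$ be the result chosen by a name-independent semantics. Then $Y$ contains an element of $W_k\setminus Q_k$ for some $k$:

- If $Y\not\subseteq cl(\mathcal G)$, this follows from (3).
- If $Y\subseteq cl(\mathcal G)$, then $Y\cup W_{n+1}$ is admissible by (2). Maximality gives $W_{n+1}\subseteq Y$, and we have $Q\ne W$.

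Every permutation of the $n+1$ positions induces a renaming that leaves $\mathcal X$, $\mathcal G$, and $\beta$ unchanged, and hence also $Y$. Thus there is $w\in W\setminus Q$ whose copies $w_1,\dots,w_{n+1}$ all belong to $Y$. Since $\mathcal G\cup Y\not\models\beta$, the set $Q\cup\{w\}$ is $(n+1)$-safe. This proves the claim.

It follows that $W$ is $n$-safe for some $n\le|W|+3$. For each tuple $u=(b,\dots,c,\dots,b)$ of length $n$ with $c\neq b$, let $e_u$ be the map that sends $b$ to $u$ and every other element of $\mathbf B$ to its constant tuple. Let $\mathbf J$ extend $\mathbf B^n$ by the images of all facts of $\mathbf B$ under all maps $e_u$. Then $\mathbf J$ is mirrored, and each $e_u$ is a homomorphism from $\mathbf B$ to $\mathbf J$.

Every assertion in $\mathrm{abox}(\mathbf J)\setminus\mathcal H_n$ contains objects from exactly one $S_k$, contains otherwise only central objects, and is mapped into $\mathcal B$ by $\kappa$. Therefore
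$$\mathrm{abox}(\mathbf J)\subseteq\mathcal H_n\cup W_1\cup\dots\cup W_n,$$
and Lemma 4(2) gives $\mathbf J\to\mathbf T_z$ for some $z$. Since $\mathbf B\to\mathbf J$ and $\mathbf B$ is the core of a maximal template, we also have $\mathbf T_z\to\mathbf B$. We obtain a homomorphism $g\colon\mathbf J\to\mathbf B$.

On the constant tuples, $g$ is an endomorphism of the core $\mathbf B$, and hence an automorphism. After composing with its inverse, we may assume that it is the identity. For $u=(b,\dots,c,\dots,b)$, the endomorphism $g\circ e_u$ then fixes all elements other than $b$. As it is bijective, $g(u)=b$. Thus $g$ is a near-unanimity polymorphism. ∎

**Theorem 1.** *Every updatable guarded TBox is linearly rewritable. In particular, consistency and instance checking are in NL in data complexity.*

*Proof.* Fix a test $\beta$. By Lemma 5 and Proposition 1, for each $\mathbf B\in\mathcal C_\beta$ there is a linear program that checks $\mathrm{str}(\mathcal A)\not\to\mathbf B$. By (1), $\mathcal A\models\beta$ iff all these programs accept. To express this by one linear program, we rename their derived predicates apart and add the goal atom of each program to those rules of the next one that have no derived body atom. If $\mathcal C_\beta$ is empty, the program always accepts.

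We replace each relation of $\mathrm{str}(\mathcal A)$ by its definition, which is a conjunction of ABox atoms and inequalities, and use inequalities to keep all variables outside $Z$. We then turn the non-nominal objects of $\beta$ into variables, require them to be distinct non-nominals, and append them to all derived atoms. The resulting linear program handles all renamings of $\beta$. There are only finitely many tests up to renaming, and the union of their programs is the required rewriting. ∎

## 4 A Canonical Semantics

We now replace the unknown semantics of Definition 1 by a fixed one.

We view an update problem as a structure on $\mathcal O$ with separate relations for $cl(\mathcal A)$, $\mathcal U^+$, and $\mathcal U^-$, and a unary relation marking each nominal. For a tuple $\vec a$ of length at most five, its *class* $[\vec a]$ consists of all tuples that satisfy the same formulas of five-variable first-order logic with equality and counting quantifiers. The classes, together with an isomorphism-invariant linear order on them, can be computed in polynomial time (Immerman and Lander 1990; Otto 1997).

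The class of an assertion $p(\vec a)$ is $\{p(\vec b)\mid\vec b\in[\vec a]\}$. We order these classes first by $p$ and then by $[\vec a]$. The sets $cl(\mathcal A)$, $\mathcal U^+$, and $\mathcal U^-$ are unions of classes.

**Definition 3.** The *canonical update* starts with $Y=\emptyset$ and considers the classes $K\subseteq cl(\mathcal A)$ in order. It adds $K$ to $Y$ if $Y\cup K$ is admissible, and finally returns $Y$.

This procedure is name-independent, depends on $\mathcal A$ only through $cl(\mathcal A)$, and returns an admissible set. The difficulty is maximality, since the members of a class need not be related by a symmetry of the problem. We therefore construct a larger problem in which they are.

Let $m=(|\mathcal O|^5)!$. We regard a tuple $\vec a^*$ of at most five elements of $\mathcal O^m$ as a matrix with $m$ rows. It *represents* $\vec a$ if its rows consist of the members of $[\vec a]$, each occurring equally often. This notion has the following properties.

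- **(R1)** The representatives of $\vec a$ form one orbit under permutations of the rows.
- **(R2)** Representation is preserved by deleting, permuting, or repeating entries in both tuples. It is also preserved by appending a nominal $o$, which we identify with $(o,\dots,o)$.
- **(R3)** If $\vec a^*$ represents $\vec a$ and $|\vec a|\le4$, then for each $b$ there is $b^*$ such that $\vec a^*b^*$ represents $\vec ab$.

Property (R1) is immediate, since $m$ is divisible by the size of every class. For the others, each class is definable by a formula, and so is the number of extensions of a tuple into a given class. Hence the projection $[\vec ab]\to[\vec a]$ is onto, and all its fibres have the same size. This gives deletion, and (R3) follows by distributing the extensions of each row evenly. The remaining operations induce bijections between classes.

Let $\mathcal O^*$ be the set of all representatives of single objects. For a union of classes $Y$, let $Y^*$ contain all $p(\vec a^*)$ such that $\vec a^*$ represents some $\vec a$ with $p(\vec a)\in Y$. The projection $\pi\colon\mathcal O^*\to\mathcal O$ to the first row is proper, and $\pi(Y^*)=Y$. By Lemma 2(1), entailments of $Y^*$ project to entailments of $Y$. For updatable TBoxes, the converse holds as well.

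**Lemma 6.** *Let $\mathcal T$ be updatable and $Y$ a union of classes. Let $\beta=p(\vec c)$ and $\beta^*=p(\vec c^{\,*})$, where $\vec c^{\,*}$ represents $\vec c$, or let $\beta=\beta^*=\bot$ with both tuples empty. If $Y^*\not\models\beta^*$, then $Y\not\models\beta$.*

*Proof.* The tuples $\vec c$ and $\vec c^{\,*}$ have the same equalities and the same nominals, so we can identify the templates for $\beta$ and $\beta^*$. By (1), there is $h\colon\mathrm{str}(Y^*)\to\mathbf B$ with $\mathbf B\in\mathcal C_\beta$.

Consider all maps $\vec a\mapsto h(\vec a^*)$, where $\vec a$ lists at most three elements of $\mathrm{str}(Y)$ and $\vec c^{\,*}\vec a^*$ represents $\vec c\,\vec a$. By (R2), they are partial homomorphisms from $\mathrm{str}(Y)$ to $\mathbf B$, and their family is closed under restriction. By (R3), it has the extension property, and so it is a 3-strategy. Lemma 5 and Proposition 2 give $\mathrm{str}(Y)\to\mathbf B$, and hence $Y\not\models\beta$. ∎

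**Theorem 2.** *A guarded TBox $\mathcal T$ is updatable iff the canonical update is a minimal-change semantics for $\mathcal T$. In this case, closures, compatibility, and the canonical update can be computed in time $2^{\mathrm{poly}(|\mathcal T|)}\cdot|\mathcal O|^c$ for an absolute constant $c$.*

*Proof.* $\Leftarrow$: The canonical update is name-independent.

$\Rightarrow$: Let $X=cl(\mathcal A)$, let $Y$ be the returned set, and let $M=Y\cup\mathcal U^+$. Suppose that $Y\cup\{\alpha\}$ is admissible for some $\alpha\in X\setminus Y$. Then $\alpha\notin M$, because all classes in $X\cap\mathcal U^+$ are added to $Y$. Choose $\alpha^*\in X^*$ with $\pi(\alpha^*)=\alpha$, so that $\alpha^*\notin M^*$.

Over $\mathcal O^*$, consider the update of $X^*$ that inserts $M^*$ and deletes $(\mathcal U^-)^*$. By Lemma 2(1) applied to $\pi$, the ABox $X^*$ is consistent and $\{\alpha^*\}$ is admissible. In particular, this is an update problem.

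Moreover, $cl(X^*)=X^*$. Indeed, by Lemma 2(2) and (R2), the argument tuple of any assertion entailed by $X^*$ represents its first row. By Lemma 2(1), the projection of this assertion lies in $X$.

Let $Y'\subseteq X^*$ be the result chosen by a name-independent semantics. We cannot have $Y'\subseteq M^*$, since then $\alpha^*$ could be added. Row permutations leave the problem unchanged, and hence also $Y'$. By (R1), $Y'$ therefore contains $K^*$ for some class $K\subseteq X\setminus M$.

Thus $(M\cup K)^*$ entails no test in $(\mathcal U^-)^*\cup\{\bot\}$. By Lemma 6, $Y\cup K$ is admissible for the original problem. Subsets of admissible sets are admissible, so $K$ would have been added to $Y$. This is a contradiction.

For the time bound, note that any ABox $\mathcal A'$ satisfies $\mathcal A'\not\models\beta$ iff there is a 3-strategy from $\mathrm{str}(\mathcal A')$ to some template. One direction follows from Lemma 3. For the other, compose the strategy with a homomorphism into a member of $\mathcal C_\beta$, and apply Lemma 5, Proposition 2, and (1). By Lemma 3, each entailment test can thus be carried out within a bound of the stated form, and polynomially many tests suffice. ∎

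### 4.1 Compilation to PDDL

A *canonical plan* for a ceKAB task is a plan in which each successor state is obtained by the canonical update. To compile such tasks, we use the alternation of request and update actions introduced by Borgwardt, Nhu, and Röger (2025).

**Theorem 3.** *There is a polynomial compilation scheme from atomic ceKAB tasks with updatable guarded TBoxes into PDDL, whose derived predicates are given by a stratified Datalog$^\neg$ program. Canonical plans of length $n$ correspond exactly to PDDL plans of length $2n$.*

*Proof.* We add two objects $0,1$. The initial state marks the original objects and contains an arbitrary successor relation on them, with its first and last element. For each concept and role name, we add predicates for insertion and deletion requests.

By Theorem 2, a fixed Turing machine computes from $\mathcal T$, the state, and the requests:

- the closure of the state,
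- whether the requested update is compatible, and
- if so, the successor state.

We simulate this machine by the standard Datalog encoding (Dantsin et al. 2001). Time points and tape cells are addressed by tuples of $\mathrm{poly}(|\mathcal T|)$ bits and a constant number of original objects. Their successor relation is definable by polynomially many rules. Negation is needed only on input predicates, to describe the initial tape. The program is therefore stratified and has polynomial size. Since the canonical update is name-independent, the output does not depend on the chosen order.

In all conditions, we replace bracketed atoms by the derived predicates for the closure, and we restrict all variables to their original range. Each action additionally requires $\lnot\mathit{updating}()$, adds $\mathit{updating}()$, and records its effects on concepts and roles as requests. One new action requires $\mathit{updating}()$ and compatibility. It installs the computed successor state and clears the requests and $\mathit{updating}()$. The goal additionally requires $\lnot\mathit{updating}()$.

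Every plan must alternate between these two kinds of actions. By induction, each such pair is applicable iff the original action is, and it produces the same state. ∎

## 5 Tightness of the Results

Updatable TBoxes can be recursive, and the bound in Theorem 1 is optimal.

**Proposition 3.** *The TBox $\{\exists P.A\sqsubseteq A\}$ is updatable, and its instance checking problem is NL-complete.*

*Proof.* Instance checking is directed reachability. Given an update problem, let $S$ contain all objects that are reachable, by zero or more inserted $P$-assertions, from some $a$ with $A(a)\in\mathcal U^-$. Let $Y_0$ contain the assertions in $cl(\mathcal A)\setminus\mathcal U^-$ whose first argument is outside $S$. Let $L=\{a\mid Y_0\cup\mathcal U^+\models A(a)\}$. In $Y_0\cup\mathcal U^+$, no edge leaves $S$, and by compatibility no object of $S$ has an $A$-assertion. Hence $L\cap S=\emptyset$.

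Extend $Y_0$ by all $P(a,b)\in cl(\mathcal A)\setminus\mathcal U^-$ with $a\in S$ and $b\notin L$. These assertions entail no new instances of $A$, so the set is admissible. Every omitted assertion is deleted or would entail $A(a)$ for some $a\in S$, and hence a deleted assertion. The set is therefore a result, and its construction is name-independent. ∎

Updatable TBoxes can also be non-Horn. For Boolean inclusions between concept names, one can consider the concept names in a fixed order, separately for each object. This also explains why Theorem 3 is restricted to atomic tasks: the TBox $\{\top\sqsubseteq A\sqcup B\}$ is updatable, but has a conjunctive query that is coNP-hard in data complexity (Schaerf 1993).

Finally, for $\mathcal{ALCHI}$ and similar logics, allowing a small amount of nondeterminism does not avoid Theorem 1.

**Proposition 4.** *Let $\mathcal T$ be a guarded TBox without nominals whose models are closed under disjoint unions. If $\mathcal T$ is not updatable, then every name-independent assignment of non-empty sets of results returns at least $2^k$ results on some problem of size $O(k)$, for every $k$.*

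*Proof.* Suppose that every problem has a result that is invariant under all its symmetries. Then we can choose such a result for one problem in each isomorphism class and transport it by renamings, so $\mathcal T$ is updatable. Hence some problem has no invariant result. In the disjoint union of $k$ copies of this problem, closure and admissibility are determined separately in each copy. Its results are thus the unions of one result per copy. Applying symmetries to the copies independently turns each of them into at least $2^k$ distinct results. ∎

## 6 Discussion and Conclusion

For guarded two-variable ontologies with nominals, determinism, minimal change, and name-independence together force linear Datalog rewritability. Whenever these requirements can be met, the canonical update meets them, and atomic planning tasks compile polynomially into PDDL. For ontologies in this class that are not linearly rewritable, any extension of ceKABs must give up one of the three requirements or restrict the allowed updates.

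The results have several limits. They do not cover functional roles, number restrictions, or transitivity, for which Lemma 2 fails. In particular, they do not subsume the known compilations for *DL-Lite* with functionality. The converse of Theorem 1 is false, as the first ontology in Example 2 shows, and we do not know whether updatability is decidable. Like the original coherence semantics, ours treats an update as a set, so it does not address semantics that break ties by the order of an action's parameters. Lastly, our compilation simulates a Turing machine, and a practical implementation would need a more direct encoding.
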